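\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\Dr}{\mathcal D}
\newcommand{\Lm}{L_{\max}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Oh}{\mathcal O}

\title{RADAO: Reflected Accelerated Decentralized Asynchronous Optimization at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal rate, in terms of the usual network parameters, for minimizing a sum of $n$ smooth and strongly convex functions when gradient computations and pairwise communications are triggered by independent Poisson clocks. Let $\kappa$ be the condition number, $r$ the gradient rate of a node, and $\tau\asymp\sqrt{\chi_1\chi_2}$ the accelerated gossip time of the network. The algorithm DADAO of Nabli and Oyallon divides the error by $e$ in time $\Oh(\sqrt\kappa/r+\tau\sqrt\kappa)$. We give a primal, decoupled and asynchronous dynamic without inner loop that does so in time
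\[
\Oh\Big(\frac{1+\sqrt{\kappa/n}}{r}+\tau\sqrt\kappa\,\log\big(e+\tfrac1{r\tau}\big)\Big).
\]
A matching lower bound holds for span methods on the complete graph, for all $n\ge2$, $\kappa\ge2$, $r$ and $\tau$. In particular, $\Oh((n+\sqrt{n\kappa})\log\frac1\epsilon)$ gradients suffice on every network, which answers a question of Nabli and Oyallon. Using $s$ times fewer gradients than DADAO multiplies its communication cost by $\Oh(\log(es))$. This factor is necessary on the complete graph and can be removed on lines and grids. The analysis also covers unequal gradient rates and smoothness constants, with an optimal computation term on every network, and only the sum needs to be strongly convex.
\end{abstract}

\section{Introduction}
When data is spread over a network with no coordinator, an optimization method spends two resources: local gradients, and messages between neighbors. An asynchronous method must use each of them whenever it becomes available. Nabli and Oyallon \cite{dadao} model this situation with one Poisson clock per node and one per edge, for the problem
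\begin{equation}\label{main}
\inf_{x\in\mathbb R^d} f(x),\qquad f=\frac1n\sum_{i=1}^nf_i .
\end{equation}
Their main theorem assumes that each $f_i$ is $L$-smooth and $\mu$-strongly convex, that gradient clocks have rate $1$, and that $2\chi_1\chi_2\le1$, where $\chi_1,\chi_2$ are spectral quantities recalled in Sec.~\ref{hyp}. With $\kappa=L/\mu$, it bounds the relative mean squared error of DADAO at time $t$ by $\Oh(\kappa^2)e^{-t/(8\sqrt{2\kappa})}$. Two obstacles stand in the way of a better rate.

\paragraph{Full-pass lock.} DADAO uses $n\sqrt\kappa\log\frac1\epsilon$ gradients, as many as a full-gradient method, and its guarantee does not improve when the network gets faster. On one machine, $(n+\sqrt{n\kappa})\log\frac1\epsilon$ gradients suffice \cite{katyusha}, which is optimal when $\kappa\gtrsim n$ \cite{ws}. Whether an asynchronous decentralized method can reach this count is left open in \cite[Sec.~4.2]{dadao}. The usual way to parallelize accelerated variance reduction is to share a snapshot point, which independent clocks do not provide.

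\paragraph{Spreading lock.} When gradients are rare, each one carries a large weight and is known to a single node. It must reach other nodes before it can be built upon. We show that this has a cost for every span method: the computation and communication terms cannot both take their separately optimal values.

\paragraph{Contributions.} \textbf{(1)} We introduce RADAO, a dynamic that removes the first lock. Up to absolute constants, its rate is never worse than that of DADAO on the same clocks, and it is better by a factor of up to $\sqrt n$ (Th.~\ref{main-thm}). \textbf{(2)} We prove a matching lower bound, which gives the exact price of the second lock (Th.~\ref{lower}). \textbf{(3)} We deduce the trade-off between gradients and communications (Prop.~\ref{compare} and Tab.~\ref{tab1}). \textbf{(4)} We allow arbitrary gradient rates, arbitrary local smoothness constants, and local functions that are only convex.

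\paragraph{Structure of the paper.} Sec.~\ref{hyp} sets up the model, Sec.~\ref{dyn} defines the dynamic, and Sec.~\ref{guar} states the results. Sec.~\ref{impl} covers implementation and limitations. All proofs are in the appendix.

\begin{table}[ht]
\centering\small
\caption{Total costs in the setting of \cite{dadao}, up to constants and a factor $\log\frac1\epsilon$. Here $\mathsf C=\sqrt{\chi_1\chi_2}\,\Tr\Lambda$ and $1\le s\le\sqrt{\min(n,\kappa)}$. The last row is the largest $s$.}\label{tab1}
\begin{tabular}{lcccccc}
\toprule
Method&Async.&Decoupled&No inner loop&Primal&\# Comm.&\# Grad.\\
\midrule
CESAR \cite{cesar}&no&no&no&yes&$\tilde\Oh(|\mathcal E|\sqrt{\|\Lambda\|\chi_1\kappa})$&$n+\sqrt{n\kappa}$\\
Continuized \cite{even}&yes&no&yes&no&$\mathsf C\sqrt\kappa$&$\mathsf C\sqrt\kappa$\\
DADAO \cite{dadao}&yes&yes&yes&yes&$\mathsf C\sqrt\kappa$&$n\sqrt\kappa$\\
RADAO&yes&yes&yes&yes&$\mathsf C\sqrt\kappa\log(es)$&$n\sqrt\kappa/s$\\
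RADAO&yes&yes&yes&yes&$\mathsf C\sqrt\kappa\log(e\min(n,\kappa))$&$n+\sqrt{n\kappa}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notations:} For a stack $a=(a_i)_{i\le n}$ of vectors, $\bar a=\frac1n\sum_ia_i$, $(\pi a)_i=a_i-\bar a$ and $|a|^2=\frac1n\sum_i\|a_i\|^2$. Inner products of stacks carry the same factor $\frac1n$. Matrices of size $n$ act on the node index, $(e_i)$ is the canonical basis of $\mathbb R^n$, and $\Lambda^+$ is the pseudo-inverse of $\Lambda$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. The symbols $\Oh,\Omega,\asymp$ hide absolute constants. Everything below remains valid with $\ell_2$ in place of $\mathbb R^d$.

\section{Related Work}
\paragraph{Continuized and asynchronous algorithms.} Even et al.\ \cite{even} accelerated randomized gossip \cite{boyd} to the time scale $\sqrt{\chi_1\chi_2}$, and derived a dual optimization method from it. DADAO \cite{dadao} is primal and separates the two kinds of clocks. Our gossip operator is the form of this acceleration used in A$^2$CiD$^2$ \cite{acid}, and its Lyapunov function comes from \cite{even,acid}. We know of no earlier accelerated method that beats $n\sqrt\kappa\log\frac1\epsilon$ gradients with independent gradient and edge clocks.

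\paragraph{Finite sum acceleration.} Katyusha \cite{katyusha} introduced negative momentum, and SSNM \cite{ssnm} adapted it to SAGA \cite{saga} with one anchor point per summand. Our reflected query point is a variant of this idea. It is analyzed with a moving average of past function values, as in the theory of Zames--Falb multipliers \cite{zf}. For unequal smoothness constants, Jin, Sidford and Tian \cite{jst} obtained the sequential complexity $\tilde\Oh(n+\sum_i\sqrt{L_i/(n\mu)})$, which we recover on a network.

\paragraph{Synchronous variance reduction.} With a server and independent compressors of variance $\omega$, ADIANA needs $\tilde\Oh(\omega+(1+\omega/\sqrt n)\sqrt\kappa)$ rounds \cite{adiana,he}. This is the synchronous, centralized analogue of our rate. The closest decentralized result is CESAR \cite{cesar}, which reaches the sequential gradient count with synchronous rounds and a multi-consensus loop. Thus the count $n+\sqrt{n\kappa}$ itself is known in other models. Our contributions are to reach it under Poisson clocks and to find the exact rate of that model.

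\paragraph{Gradient tracking and virtual iterates.} We update stored gradients as in DIANA \cite{diana} and track their average as in \cite{diging,gtsaga}. Information in transit is handled with virtual iterates \cite{mania,stich}, and disagreement between query points is treated as an inexact oracle \cite{dgn}.

\paragraph{Lower bounds.} We use Nesterov's chain \cite{nesterov} and its even/odd splitting \cite{as,scaman}. That progress is limited by the depth of the graph of dependencies between queries is a principle from \cite{graph}. Here that graph is random, and we bound its depth by the exponential moment method familiar from branching random walks. A logarithm of the ratio between local and global smoothness also appears in synchronous lower bounds; see the discussion in \cite{yk}. The logarithm of $1/(r\tau)$ has a different origin, since it is present even when all $f_i$ are equal.

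\section{Accelerated Asynchronous Algorithm}
\subsection{Gossip Framework}\label{hyp}
The network is a connected undirected graph with $n\ge2$ nodes and edge set $\mathcal E$. As in \cite{dadao}, events are instantaneous and the nodes share a common time origin.

\begin{assumption}[Poisson clocks]\label{ass1}
Node $i$ computes a gradient at the ticks of a Poisson process $N_i$ of rate $r_i>0$. The ends of an edge $\{i,j\}$ communicate at the ticks of a Poisson process $M_{ij}$ of rate $\lambda_{ij}>0$. These processes are independent.
\end{assumption}

With $\Lambda_{ij}=(e_i-e_j)(e_i-e_j)^{\mathsf T}$ and $\Lambda=\sum_{\{i,j\}\in\mathcal E}\lambda_{ij}\Lambda_{ij}$, we set
\[
\chi_1=\|\Lambda^+\|,\qquad \chi_2=\tfrac12\max_{\{i,j\}\in\mathcal E}(e_i-e_j)^{\mathsf T}\Lambda^+(e_i-e_j),\qquad \tau=8\sqrt{\chi_1\chi_2}.
\]
No relation between $\tau$ and the $r_i$ is required.

\begin{assumption}[Regularity]\label{ass2}
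Each $f_i$ is convex and $L_i$-smooth with $L_i>0$, and $f$ is $\mu$-strongly convex. Write $\Lm=\max_iL_i$. The constant $L$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $L=\frac1n\sum_iL_i$;
\item[(b)] all $r_i$ are equal, $f$ is $L$-smooth, and $L\le\Lm\le nL$.
\end{enumerate}
\end{assumption}

The inequalities in (b) hold automatically for the smallest valid constants. In both cases $f$ is $L$-smooth and $\mu\le L\le\Lm\le nL$. We write
\[
\kappa=\frac L\mu,\qquad r_{\min}=\min_ir_i,\qquad \Gamma=\frac{\Lm}L\Big(1+\frac1{r_{\min}\tau}\Big).
\]

\subsection{Dynamic to optimum}\label{dyn}
Integrands against jump processes are evaluated at left limits. Given an input process $B$, the notation $da=dB+d\G[a]$ means that $a$ has a local companion $\tilde a$, with $\tilde a_0=a_0$ and
\begin{equation}\label{gossip}
\begin{aligned}
da&=dB+\tfrac4\tau(\tilde a-a)\,dt-\tfrac12\textstyle\sum_{\{i,j\}\in\mathcal E}\Lambda_{ij}a\,dM_{ij},\\
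d\tilde a&=dB+\tfrac4\tau(a-\tilde a)\,dt-\tfrac12\sqrt{\chi_1/\chi_2}\,\textstyle\sum_{\{i,j\}\in\mathcal E}\Lambda_{ij}a\,dM_{ij}.
\end{aligned}
\end{equation}
The averages of $a$ and $\tilde a$ remain equal, so $d\bar a=d\bar B$. With $\Theta=\mathrm{diag}(\theta_i)$, RADAO is the system
\begin{equation}\label{dynamic}
\begin{aligned}
w_i&=x_i+(1-2\Delta\theta_i)(x_i-m_i)+2\Delta\eta(z_i-x_i),\\
dE_i&=r_i^{-1}\big(\nabla f_i(w_i)-g_i\big)\,dN_i,\\
dg&=\Theta\,dE,\qquad dq=\Theta\,dE+d\G[q],\qquad dU=q\,dt+dE,\\
dx&=\big(\eta(z-x)-\gamma u\big)\,dt+d\G[x],\\
dz&=\big(\eta(x-z)-\tfrac{2\eta}\mu u\big)\,dt+d\G[z],\\
dm&=2\Theta(x-m)\,dt.
\end{aligned}
\end{equation}
Here $U_0=0$, and $u$ is obtained from $U$ by a \emph{relay} with delay $\Delta$. Either of the following relays may be used.

\paragraph{Cascade relay.} Fix an integer $k\ge1$, and let $\Delta=8k\tau\Gamma^{1/k}$ and $\nu=2k/\Delta$. The buffers $p^1,\dots,p^k$ start at $0$, and
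\[
dp^1=dU-\nu p^1dt+d\G[p^1],\qquad dp^j=\nu(p^{j-1}-p^j)\,dt+d\G[p^j]\quad(j\ge2),\qquad u=\nu p^k.
\]
The whole system is then a time-homogeneous jump process with linear drift, like DADAO. The choice $k=\lceil\log(e\Gamma)\rceil$ gives $\Delta=\Oh(\tau\log(e\Gamma))$.

\paragraph{Slotted relay.} Let $\Delta=10\tau\log(e\Gamma)$, $h=\Delta/5$ and $I_j=(jh,(j+1)h]$. The increment of $U$ over $I_j$ is gossiped during $I_{j+1}$, by \eqref{gossip} with $B=0$. The result, divided by $h$, is the value of $u$ on $I_{j+2}$. On $[0,2h]$ we take $u=0$. This relay is periodic in time, and it needs only a constant number of buffers.

\medskip
Let us give some intuition. The pair $(x,z)$ performs Nesterov's acceleration, and $d\bar U$ is a variance-reduced estimate of the average gradient. The query point $w_i$ is close to $2x_i-m_i$, the reflection through $x_i$ of the moving average $m_i$. This damps the dynamic at the time scale on which the stored gradient $g_i$ becomes stale, and each node can use its own time scale. The relay dilutes a new gradient in the network before it is applied. Its average output is a delayed copy of its average input, and the step $\gamma$ compensates for that delay.

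\subsection{Theoretical guarantees}\label{guar}
Our main result is proved in Appendices \ref{appA} and \ref{appB}.

\begin{theorem}\label{main-thm}
Under Assumptions \ref{ass1} and \ref{ass2}, choose either relay and set
\begin{equation}\label{T}
T=\max_{i\le n}\frac{1+\sqrt{L_i/(n\mu)}}{r_i}+\Delta\sqrt\kappa,
\end{equation}
\[
\eta=\frac1{256\,T},\qquad\gamma=\frac{32\eta^2\Delta}\mu,\qquad\theta_i=\frac1{8(\Delta+1/r_i)}.
\]
Start \eqref{dynamic} from $x_i=z_i=m_i=x_0$, $g_i=\nabla f_i(x_0)$, and any $q_0$ with $\bar q_0=\nabla f(x_0)$. Then for every $t\ge0$,
\[
\frac1n\sum_{i=1}^n\E\big[f(x_{i,t})-f^*\big]\le\Big(3\big(f(x_0)-f^*\big)+\frac{|\pi q_0|^2}{\Lm}\Big)e^{-t/(512\,T)} .
\]
On $(0,t]$, the dynamic uses $t\sum_ir_i$ gradients and $\frac t2\Tr\Lambda$ edge activations in expectation.
\end{theorem}

\begin{remark}\label{rem}
The initialization $q_0=g_0$ is local. If one average may be computed at time $0$, as in the theorem of \cite{dadao}, we can take $\pi q_0=0$, and then
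\[
\E|x_t-x^*|^2\le3\kappa\|x_0-x^*\|^2e^{-t/(512T)}.
\]
Under the hypotheses of that theorem we have $r_i=1$, $L_i=L$ and $\tau\le6$. The cascade with $k=1$ gives $T=\Oh(\sqrt\kappa)$, which is the rate of DADAO. The slotted relay, or the cascade with $k=\lceil\log(e\Gamma)\rceil$, gives
\[
T=\Oh\Big(1+\sqrt{\kappa/n}+\sqrt\kappa\;\tau\log(e+1/\tau)\Big).
\]
This is always $\Oh(\sqrt\kappa)$. On a fast network it is smaller by a factor of order $\sqrt{\min(n,\kappa)}$.
\end{remark}

To state the converse, we adapt the black-box model of \cite{scaman} to Poisson clocks. The functions are defined on $\ell_2$. Node $i$ owns a subspace $\mathcal M_i$, initially spanned by all the vectors $\nabla f_j(0)$. A tick of $N_i$ enlarges $\mathcal M_i$ by the gradients of $f_i$ at all points of $\mathcal M_i$. A tick of $M_{ij}$ replaces $\mathcal M_i$ and $\mathcal M_j$ by their sum. A \emph{span method} is any rule whose outputs satisfy $x_{i,t}\in\mathcal M_i(t)$. Memory and messages are unlimited, and the rule may even know all the ticks in advance. DADAO and RADAO, started at $0$, are span methods.

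Fix the clock rates and the constants of Assumption \ref{ass2}. Let $T^\star$ be the infimum of all $T'$ for which some span method achieves $\sup_te^{t/T'}\E|x_t-x^*|^2<\infty$ on every instance. Th.~\ref{main-thm} shows that $T^\star=\Oh(T_{\rm grad}+T_{\rm com})$, where
\[
T_{\rm grad}=\max_i\frac{1+\sqrt{L_i/(n\mu)}}{r_i},\qquad T_{\rm com}=\tau\sqrt\kappa\,\log(e\Gamma).
\]

\begin{theorem}[Optimality]\label{lower}
Suppose that $L\ge2\mu$ and that $L_i\ge2\mu$ for all $i$.
\begin{enumerate}
\item[(i)] On every network and for all rates, $T^\star=\Omega(T_{\rm grad})$.
\item[(ii)] On the complete graph with equal edge rates, if $r_i=r$ and $L_i=\Lm$ for all $i$, then $T^\star\asymp T_{\rm grad}+T_{\rm com}$.
\item[(iii)] There is an absolute constant $c>0$ with the following property. For every integer $\ell\ge1$, there are arbitrarily large networks of maximum degree $3$, with unit edge rates, $\chi_1\asymp\ell^2$ and $\chi_2\asymp1$, on which $T^\star\asymp T_{\rm grad}+T_{\rm com}$ whenever $L_i=L$ and $r_i=r\le c\ell^{-3}$ for all $i$.
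\end{enumerate}
In all the hard instances, each $f_i$ is a $\mu$-strongly convex quadratic.
\end{theorem}

The proof is in Appendix \ref{appC}. Rescaling the edge rates in (ii) produces every value of $\tau$. Hence, for equal gradient rates, no better bound in terms of $(n,\mu,L,\Lm,r,\tau)$ is possible for span methods, up to a constant. Part (iii) shows that the logarithm can multiply $\tau$ on poorly connected networks as well.

We now fix the network, choose the gradient rates, and count operations. As in \cite{dadao}, every tick is charged. Let $\mathsf C=\sqrt{\chi_1\chi_2}\,\Tr\Lambda$, and let $\epsilon\le1/2$ be the precision relative to the prefactor in Th.~\ref{main-thm}. The next proposition is proved in Appendix \ref{appD}.

\begin{proposition}[Trade-off between gradients and communications]\label{compare}
In items 1--3, let $L_i=L$, let all gradient rates be equal, and let $1\le s\le\sqrt{\min(n,\kappa)}$.
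\begin{enumerate}
\item On every network, RADAO reaches precision $\epsilon$ with $\Oh(\frac{n\sqrt\kappa}s\log\frac1\epsilon)$ gradients and $\Oh(\mathsf C\sqrt\kappa\log(es)\log\frac1\epsilon)$ communications.
\item On the complete graph with equal edge rates, where $\mathsf C=n-1$, this is optimal for $\kappa\ge2$: if $nrT^\star\le n\sqrt\kappa/s$, then $\frac12T^\star\,\Tr\Lambda=\Omega(n\sqrt\kappa\log(es))$.
\item On the line and on grids of fixed dimension, with equal edge rates, a variant of the slotted relay removes the factor $\log(es)$ from item 1. The constants may depend on the dimension of the grid.
\item For arbitrary $L_i$ and $L=\frac1n\sum_iL_i$, on every network, RADAO reaches precision $\epsilon$ with $\Oh((n+\sum_i\sqrt{L_i/(n\mu)})\log\frac1\epsilon)$ gradients and $\Oh(\mathsf C\sqrt\kappa\log(en)\log\frac1\epsilon)$ communications.
\end{enumerate}
\end{proposition}

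The largest $s$ gives $\Oh((n+\sqrt{n\kappa})\log\frac1\epsilon)$ gradients. For $\kappa\ge n$, this is the bound $n+\sqrt{n\kappa}\log\frac1\epsilon$ asked for in \cite{dadao}. For smaller $\kappa$, Th.~\ref{lower}(i) gives $T^\star\sum_ir_i=\Omega(n)$, so the term $n\log\frac1\epsilon$ cannot be avoided in this model. Tab.~\ref{tab2} evaluates the bounds on standard graphs.

\begin{table}[ht]
\centering
\caption{Costs divided by $\sqrt\kappa\log\frac1\epsilon$, for $\kappa\ge n$, $s=\sqrt n$ and equal edge rates.}\label{tab2}
\begin{tabular}{lccccc}
\toprule
&\multicolumn{4}{c}{\# Comm.}&\# Grad.\\
Method&Star&Line&Complete&$d$-grid&All graphs\\
\midrule
DADAO \cite{dadao}&$n$&$n^2$&$n$&$n^{1+1/d}$&$n$\\
RADAO&$n\log n$&$n^2$&$n\log n$&$n^{1+1/d}$&$\sqrt n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Practical implementation}\label{impl}
\subsection{Algorithm}
With the cascade relay, node $i$ stores $2k+8$ vectors: $m_i$, $g_i$, and the gossiped variables $x_i,z_i,q_i,p_i^1,\dots,p_i^k$ with their companions. Between two events at $i$, they solve a linear differential equation with constant coefficients that involves no other node. At each of its events, node $i$ proceeds as follows.
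\begin{enumerate}
\item It advances its state to the current time with a matrix exponential.
\item If the event is a tick of $N_i$, it computes $\xi=(\nabla f_i(w_i)-g_i)/r_i$. It adds $\theta_i\xi$ to $g_i,q_i,\tilde q_i$, and it adds $\xi$ to $p_i^1,\tilde p_i^1$.
\item If the event is a tick of $M_{ij}$, it exchanges its $k+3$ gossiped variables with $j$ and applies the jumps in \eqref{gossip}.
\end{enumerate}
With the slotted relay, a message has four vectors, and each node rotates its buffers at the times $jh$. No node ever waits for another in either version.

\subsection{Discussion}
The results are theoretical, and we report no experiments. The absolute constants are not optimized and are much larger than those of DADAO, so the gain is asymptotic in $n$ and $\kappa$. Unlike DADAO, the method uses a tracking variable. At the optimal rate, the cascade is time-homogeneous but sends $\Oh(\log(e\Gamma))$ vectors per message, whereas the slotted relay sends four but is periodic. Finally, the lower bounds concern span methods, and $T_{\rm com}$ is optimal in the worst case over networks but not on each network, as Prop.~\ref{compare}(3) shows.

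\section{Conclusion}
Independent Poisson clocks are compatible with the gradient complexity of the best sequential finite sum methods. The price is a logarithmic factor in communication, and we have shown that it is the exact worst-case price. It remains open to find the optimal communication term on each given graph, and to allow delays in the events themselves.

\appendix

\section{Communication bounds}\label{appA}
\paragraph{Conventions.} Let $\rho=\eta/2$. The definitions of the parameters, together with $T\ge\Delta+1/r_i$ and $T\ge\Delta\sqrt\kappa$, give
\begin{equation}\label{facts}
\Delta\ge8\tau,\quad \eta\Delta\le\tfrac1{256},\quad 32\eta\le\theta_i\le\tfrac18\min(r_i,\tfrac1\Delta),\quad L\gamma\Delta\le2^{-11},\quad \zeta:=\tfrac{2\eta}\mu-\gamma\in[0,\tfrac{2\eta}\mu].
\end{equation}
Write $G_i=\nabla f_i(w_i)$, $\delta_i=G_i-g_i$ and $y=z-x$. Define martingales $Z_i$ by $dZ_i=\delta_i(dN_i/r_i-dt)$. Then $dE=\delta\,dt+dZ$. Since $\bar q=\bar g$ at all times,
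\begin{equation}\label{dU}
dU=(q+\delta)\,dt+dZ,\qquad d\bar U=\bar G\,dt+d\bar Z.
\end{equation}
We will use the three processes
\[
Q=\frac1n\sum_i\frac{\|\delta_i\|^2}{r_i},\qquad S=\frac1n\sum_i\frac{\theta_i\|\delta_i\|^2}{L_i},\qquad H=\Delta\|\bar G\|^2+\frac Qn .
\]
Distinct clocks never tick together, so the predictable quadratic variations of $Z$ (for $|\cdot|$) and of $\bar Z$ grow at rates $Q$ and $Q/n$.

All coefficients are Lipschitz, and the number of ticks in a bounded interval is Poisson. The state therefore has moments of every order, uniformly on bounded intervals, and all local martingales below are martingales. We write $\Dr X$ for the drift of $X$, so that $X_t-\int_0^t\Dr X_s\,ds$ is a martingale. Fix the horizon $t$ and put
\[
[X]=\int_0^te^{\rho s}\,\E X_s\,ds,\qquad\text{so that}\qquad e^{\rho t}\E X_t=X_0+[\rho X+\Dr X].
\]
We use the Hilbert seminorms $\|a\|_\rho=[\|a\|^2]^{1/2}$ for vector processes and $|a|_\rho=[|a|^2]^{1/2}$ for stacks.

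\begin{lemma}[Gossip with an input]\label{forced}
Let $da=b\,dt+\mathrm{diag}(c_i)\,dZ+d\G[a]$, with $b$ adapted and constants $|c_i|\le c$. Then
\[
\tau e^{\rho t}\E|\pi a_t|^2+|\pi a|_\rho^2\le2\tau|\pi a_0|^2+\tau^2|\pi b|_\rho^2+2c^2\tau[Q].
\]
If $b=0$ and $c=0$, then $\E|\pi a_t|^2\le2e^{-4t/\tau}|\pi a_0|^2$.
\end{lemma}
\begin{proof}
Consider the nonnegative quadratic form $V(a,\tilde a)=|\pi a|^2+\chi_1^{-1}\langle\tilde a,\Lambda^+\tilde a\rangle$. It satisfies $V(b,b)\le2|\pi b|^2$. Let $\beta=\frac12\sqrt{\chi_1/\chi_2}$ and $\alpha=4/\tau=\beta/\chi_1$. A tick of $M_{ij}$ changes $V$ by at most
\[
-\frac{\|a_i-a_j\|^2}{2n}-2\alpha\langle\tilde a,\Lambda^+\Lambda_{ij}a\rangle+\frac{2\chi_2\beta^2}{\chi_1}\frac{\|a_i-a_j\|^2}n=-2\alpha\langle\tilde a,\Lambda^+\Lambda_{ij}a\rangle .
\]
These ticks thus contribute at most $-2\alpha\langle\tilde a,\pi a\rangle$ to $\Dr V$. The terms $\pm\alpha(\tilde a-a)\,dt$ contribute
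\[
2\alpha\langle\tilde a,\pi a\rangle-2\alpha|\pi a|^2+\tfrac{2\alpha}{\chi_1}\langle\tilde a,\Lambda^+(a-\tilde a)\rangle\le2\alpha\langle\tilde a,\pi a\rangle-\alpha V,
\]
because $2\langle\tilde a,\Lambda^+a\rangle\le\langle\tilde a,\Lambda^+\tilde a\rangle+\chi_1|\pi a|^2$. Without input, $\Dr V\le-\alpha V$, which proves the second claim.

The input $b$ adds at most $2\sqrt{2V}\,|\pi b|\le\frac2\tau V+\tau|\pi b|^2$ to the drift, and the martingale adds at most $2c^2Q$. Since $\rho\le1/\tau$, we get $\rho V+\Dr V\le-V/\tau+\tau|\pi b|^2+2c^2Q$. Integrating proves the first claim.
\end{proof}

Let $P_t=\bar U_t-\int_0^t\bar u_s\,ds$ be the average content of the relay. The rest of the proof uses the relay only through the next lemma and the bound $\Delta\ge8\tau$.

\begin{lemma}[Relays]\label{relay}
Both relays satisfy
\begin{gather}
e^{\rho t}\E\|P_t\|^2\le8[H],\qquad\|P\|_\rho^2\le16\Delta[H],\label{R1}\\
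|\pi u|_\rho^2\le\Gamma^{-2}\big(|\pi(q+\delta)|_\rho^2+[Q]/\tau\big).\label{R2}
\end{gather}
\end{lemma}
\begin{proof}
Gossip preserves averages, so $P_t=\int_0^t\varphi(t,s)\,d\bar U_s$ for a deterministic kernel $\varphi$. We claim that $0\le\varphi(t,s)\le2e^{-(t-s)/\Delta}$. For the cascade, $\varphi(t,s)$ is the probability that a sum of $k$ independent exponential variables of rate $\nu$ exceeds $t-s$. Markov's inequality bounds it by $(1-\frac1{2k})^{-k}e^{-(t-s)/\Delta}$, and $(1-\frac1{2k})^k\ge\frac12$. For the slotted relay, $\varphi\in[0,1]$ vanishes when $t-s\ge3\Delta/5$, and $e^{3/5}<2$.

By \eqref{dU}, Cauchy--Schwarz and the It\^o isometry, at every time $t'$,
\[
\E\|P_{t'}\|^2\le8\int_0^{t'}e^{-(t'-s)/\Delta}\,\E H_s\,ds .
\]
Both parts of \eqref{R1} follow, since $\rho\le1/(2\Delta)$.

We prove \eqref{R2} first for the cascade. Lemma \ref{forced} gives
\begin{align*}
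|\pi p^1|_\rho^2&\le2\tau^2\nu^2|\pi p^1|_\rho^2+2\tau^2\big(|\pi(q+\delta)|_\rho^2+[Q]/\tau\big),\\
|\pi p^j|_\rho^2&\le2\tau^2\nu^2|\pi p^j|_\rho^2+2\tau^2\nu^2|\pi p^{j-1}|_\rho^2\qquad(j\ge2).
\end{align*}
Since $\tau\nu=\frac14\Gamma^{-1/k}$, the first term on each right side can be absorbed at the cost of a factor $2$. Chaining the inequalities gives \eqref{R2} with the constant $(2\tau\nu)^{2k}\le\Gamma^{-2}$.

For the slotted relay, let $a$ be the increment of $U$ over $I_j$, and let $a'$ be its value after mixing. The edge ticks in $I_{j+1}$ are independent of $a$, and $2e^{-4h/\tau}=2(e\Gamma)^{-8}$. Lemma \ref{forced} therefore gives
\begin{equation}\label{mix}
\E|\pi a'|^2\le\frac1{4\Gamma^2}\,\E|\pi a|^2 .
\end{equation}
Also $\E|\pi a|^2\le2\int_{I_j}\E\big(h|\pi(q+\delta)|^2+Q\big)\,ds$, by \eqref{dU}. Using $e^{3\rho h}\le2$, we get
\[
\int_{I_{j+2}}e^{\rho s}\,\E|\pi u_s|^2ds\le\Gamma^{-2}\int_{I_j}e^{\rho s}\,\E\big(|\pi(q+\delta)|^2+Q/h\big)\,ds .
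\]
Sum over the $j$ for which $I_{j+2}$ meets $[0,t]$, and use $h\ge\tau$.
\end{proof}

\begin{lemma}[Disagreement]\label{disagree}
We have
\begin{gather}
\Lm|\pi u|_\rho^2\le L^2\big(4\tau|\pi q_0|^2/\Lm+24\Delta[S]\big),\label{du}\\
\Delta\eta|\pi y|_\rho\le\tfrac18\gamma\tau|\pi u|_\rho,\qquad\tau e^{\rho t}\E|\pi x_t|^2+|\pi x|_\rho^2\le4\gamma^2\tau^2|\pi u|_\rho^2.\label{dx}
\end{gather}
\end{lemma}
\begin{proof}
Since $\theta_i\le1/(2\tau)$, Lemma \ref{forced} gives $|\pi q|_\rho^2\le2\tau|\pi q_0|^2+\frac14|\delta|_\rho^2+\frac1{2\tau}[Q]$. By \eqref{R2},
\[
\Gamma^2|\pi u|_\rho^2\le4\tau|\pi q_0|^2+3\big[|\delta|^2+Q/\tau\big].
\]
Let $s_*=1+1/(r_{\min}\tau)$. As $1/\theta_i\le8\Delta s_*$, we have $|\delta|^2+Q/\tau\le s_*|\delta|^2\le8\Delta\Lm s_*^2S$. Substituting $\Gamma=s_*\Lm/L$ gives \eqref{du}.

By linearity of \eqref{gossip}, $dy=-(2\eta y+\zeta u)\,dt+d\G[y]$, with $y_0=0$. Lemma \ref{forced} gives $|\pi y|_\rho\le2\eta\tau|\pi y|_\rho+\frac{2\eta\tau}\mu|\pi u|_\rho$. Hence $|\pi y|_\rho\le\frac{4\eta\tau}\mu|\pi u|_\rho$, which is the first part of \eqref{dx}. It follows that $|\pi(\eta y-\gamma u)|_\rho\le2\gamma|\pi u|_\rho$. The second part is Lemma \ref{forced} applied to $x$.
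\end{proof}

\section{Proof of the main Theorem (Th.~\ref{main-thm})}\label{appB}
\paragraph{Bregman divergences.} Let $d_{f_i}(a,b)=f_i(a)-f_i(b)-\langle\nabla f_i(b),a-b\rangle$. We use the standard inequalities \cite{nesterov}
\[
\tfrac1{2L_i}\|\nabla f_i(a)-\nabla f_i(b)\|^2\le d_{f_i}(a,b)\le\tfrac{L_i}2\|a-b\|^2 .
\]
A nonnegative $L$-smooth function $F$ satisfies $\|\nabla F\|^2\le2LF$, and therefore
\begin{equation}\label{double}
F(a)\le2F(b)+L\|a-b\|^2.
\end{equation}
Put $\phi_i=d_{f_i}(\cdot,x^*)$, so that $\frac1n\sum_i\phi_i=f-f^*$.

\paragraph{Virtual iterates.} Set $\hat x=\bar x-\gamma P$ and $\hat z=\bar z-\frac{2\eta}\mu P$. Then
\begin{equation}\label{virtual}
d\hat x=\eta\bar y\,dt-\gamma\,d\bar U,\qquad d\hat z=-\eta\bar y\,dt-\tfrac{2\eta}\mu\,d\bar U,\qquad\bar y=\hat z-\hat x+\zeta P.
\end{equation}
Let $\hat m_i$ start at $x_0$ and solve $d\hat m_i=2\theta_i(\hat x-\hat m_i)\,dt$, and put $v_i=2\hat x-\hat m_i$. Then $\hat x=\frac12(v_i+\hat m_i)$ and $d\hat m_i=\theta_i(v_i-\hat m_i)\,dt$. Thus $\hat m_i=\mathsf M_i(v_i)$, where
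\[
\mathsf M_i(X)_t=e^{-\theta_it}X_0+\int_0^t\theta_ie^{-\theta_i(t-s)}X_s\,ds
\]
is an average of the past with total weight $1$. Define $\psi_i=\mathsf M_i(\phi_i(v_i))$ and $\hat g_i=\mathsf M_i(\nabla f_i(v_i))$. Our Lyapunov potential is
\[
\Phi=\Psi+\frac\mu4\|\hat z-x^*\|^2,\qquad\Psi=\frac1{2n}\sum_i\big(\phi_i(v_i)+\psi_i\big).
\]
Jensen's inequality and strong convexity give
\begin{equation}\label{Psi}
\Psi\ge f(\hat x)-f^*\ge\tfrac\mu2\|\hat x-x^*\|^2,\qquad\Phi_0\le\tfrac32\big(f(x_0)-f^*\big).
\end{equation}

At the current time, let $D_i=d_{f_i}(\cdot,w_i)$. The function $l_i=\phi_i-D_i$ is affine, $l_i(x^*)\le0$, and $\frac1n\sum_i\nabla l_i=\bar G$. Set
\[
A_i=D_i(v_i),\qquad B_i=\psi_i-l_i(\hat m_i),\qquad W=\frac1{2n}\sum_i\theta_i(A_i+B_i).
\]
Since $l_i$ is affine, $B_i$ is the average of the current function $D_i$ over the past values of $v_i$, with the weights of $\mathsf M_i$. Jensen's inequality then gives the second of the bounds
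\begin{equation}\label{AB}
\|G_i-\nabla f_i(v_i)\|^2\le2L_iA_i,\qquad\|G_i-\hat g_i\|^2\le2L_iB_i .
\end{equation}

We first show that $W$ controls the noise, and then that $\Phi$ dissipates $W$.

\begin{lemma}[Variance]\label{variance}
$[S]\le32[W]$.
\end{lemma}
\begin{proof}
The process $\xi_i=g_i-\hat g_i$ starts at $0$ and satisfies
\[
d\xi_i=\theta_i\big(G_i-\nabla f_i(v_i)-\xi_i\big)\,dt+\theta_i\,dZ_i .
\]
By Young's inequality, \eqref{AB} and $\theta_i\le r_i/8$,
\[
\Dr\|\xi_i\|^2\le\theta_i\big(-\|\xi_i\|^2+2L_iA_i+\tfrac18\|\delta_i\|^2\big).
\]
As $\rho\le\theta_i/2$, this yields $\|\xi_i\|_\rho^2\le4L_i[A_i]+\frac14\|\delta_i\|_\rho^2$. Now $\delta_i=(G_i-\hat g_i)-\xi_i$, so
\[
\|\delta_i\|_\rho^2\le4L_i[B_i]+8L_i[A_i]+\tfrac12\|\delta_i\|_\rho^2 .
\]
Hence $\|\delta_i\|_\rho^2\le16L_i[A_i+B_i]$. Multiply by $\theta_i/(nL_i)$ and sum over $i$.
\end{proof}

By \eqref{virtual}, $dv_i=b_i\,dt-2\gamma\,d\bar Z$, where $b_i=2\eta\bar y-2\gamma\bar G+\theta_i(\hat m_i-v_i)$. Define
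\[
v_i^+=v_i+\Delta b_i,\qquad R=\frac1n\sum_iD_i(v_i^+).
\]

\begin{lemma}[Descent]\label{descent}
Almost surely,
\[
\rho\Phi+\Dr\Phi\le-\frac W2-\gamma\|\bar G\|^2+\frac R{2\Delta}+\frac{2\eta^2}\mu\|\bar G\|\|P\|+\frac{2\eta^3}\mu\|P\|^2+\Big(L\gamma^2+\frac{\eta^2}\mu\Big)\frac Qn .
\]
\end{lemma}
\begin{proof}
Edge ticks do not move the virtual iterates. At a gradient tick, all the $v_i$ jump by the same vector. The map $a\mapsto\frac1n\sum_i\phi_i(v_i+a)$ is $L$-smooth: this is clear in case (a) of Assumption \ref{ass2}, and in case (b) all the $v_i$ coincide. Consequently,
\[
\Dr\Psi\le\frac1{2n}\sum_i\Big(\langle\nabla\phi_i(v_i),b_i\rangle+\theta_i\big(\phi_i(v_i)-\psi_i\big)\Big)+L\gamma^2\frac Qn .
\]
By convexity of $\phi_i=l_i+D_i$,
\[
\langle\nabla\phi_i(v_i),b_i\rangle\le\frac{\phi_i(v_i^+)-\phi_i(v_i)}\Delta=\langle\nabla l_i,b_i\rangle+\frac{D_i(v_i^+)-A_i}\Delta .
\]
The definitions of $A_i$ and $B_i$ give $\langle\nabla l_i,\hat m_i-v_i\rangle+\phi_i(v_i)-\psi_i=A_i-B_i$. Since $1/\Delta\ge2\theta_i$, we obtain
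\begin{equation}\label{d1}
\Dr\Psi\le\eta\langle\bar G,\hat z-\hat x+\zeta P\rangle-\gamma\|\bar G\|^2-W+\frac R{2\Delta}+L\gamma^2\frac Qn .
\end{equation}
Next, by \eqref{virtual},
\begin{align}
\Dr\big(\tfrac\mu4\|\hat z-x^*\|^2\big)&=\tfrac{\mu\eta}2\langle\hat z-x^*,\hat x-\hat z-\zeta P\rangle-\eta\langle\bar G,\hat z-x^*\rangle+\tfrac{\eta^2}\mu\tfrac Qn\notag\\
&\le\tfrac{\mu\eta}4\|\hat x-x^*\|^2-\tfrac{\mu\eta}8\|\hat z-x^*\|^2+\tfrac{2\eta^3}\mu\|P\|^2-\eta\langle\bar G,\hat z-x^*\rangle+\tfrac{\eta^2}\mu\tfrac Qn.\label{d2}
\end{align}
Here we used $2\langle\hat z-x^*,\hat x-\hat z\rangle\le\|\hat x-x^*\|^2-\|\hat z-x^*\|^2$, then $\zeta\le2\eta/\mu$ and Young's inequality.

Finally, $l_i(x^*)\le0$ and $\hat x=\frac12(v_i+\hat m_i)$ imply
\[
\langle\bar G,\hat x-x^*\rangle\ge\frac1n\sum_il_i(\hat x)=\Psi-\frac1{2n}\sum_i(A_i+B_i).
\]
With \eqref{Psi} and $\eta\le\theta_i/2$, this gives
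\begin{equation}\label{d3}
-\eta\langle\bar G,\hat x-x^*\rangle\le-\tfrac\eta2\Psi-\tfrac{\mu\eta}4\|\hat x-x^*\|^2+\tfrac W2 .
\end{equation}
Add \eqref{d1} and \eqref{d2}, insert \eqref{d3}, and note that $\rho\Phi=\frac\eta2\Psi+\frac{\mu\eta}8\|\hat z-x^*\|^2$.
\end{proof}

\begin{lemma}[Error in the query points]\label{query}
$[R]\le324\,L\gamma^2\Delta[H]+81\,\Lm\gamma^2\tau^2|\pi u|_\rho^2$.
\end{lemma}
\begin{proof}
Define two linear filters by
\[
\mathsf K_i(X)_t=\int_0^t2\theta_ie^{-2\theta_i(t-s)}X_s\,ds,\qquad\mathsf F_i(X)=X+(1-2\Delta\theta_i)\big(X-\mathsf K_i(X)\big).
\]
Jensen and Fubini give $\|\mathsf K_i(X)\|_\rho^2\le\frac{2\theta_i}{2\theta_i-\rho}\|X\|_\rho^2$. Hence $\|\mathsf F_i(X)\|_\rho\le4\|X\|_\rho$.

We have $x_i-\hat x=\gamma P+(\pi x)_i$ and $m_i-\hat m_i=\mathsf K_i(x_i-\hat x)$. Moreover,
\[
v_i^+=\hat x+(1-2\Delta\theta_i)(\hat x-\hat m_i)+2\Delta\eta\bar y-2\Delta\gamma\bar G .
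\]
Comparing with the definition of $w_i$, we find $w_i-v_i^+=\sigma_i+\varepsilon_i$, where
\[
\sigma_i=\gamma\mathsf F_i(P)+2\Delta\gamma\bar G,\qquad\varepsilon_i=\mathsf F_i\big((\pi x)_i\big)+2\Delta\eta(\pi y)_i .
\]
By \eqref{R1} and $\Delta\|\bar G\|^2\le H$, we have $\|\sigma_i\|_\rho\le18\gamma\sqrt{\Delta[H]}$ for each $i$. By \eqref{dx}, $|\varepsilon|_\rho\le9\gamma\tau|\pi u|_\rho$.

In case (a), $D_i(v_i^+)\le L_i(\|\sigma_i\|^2+\|\varepsilon_i\|^2)$, and averaging over $i$ proves the claim. In case (b), $v_i^+=v^+$ and $\sigma_i=\sigma$ do not depend on $i$. The function $D=\frac1n\sum_iD_i$ is nonnegative, and it is $L$-smooth because it differs from $f$ by an affine function. Since $v^++\sigma=w_i-\varepsilon_i$, \eqref{double} gives
\[
R=D(v^+)\le2D(v^++\sigma)+L\|\sigma\|^2\le\Lm|\varepsilon|^2+L\|\sigma\|^2,
\]
and the claim follows again.
\end{proof}

\paragraph{Resolution.}
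\begin{proof}[Proof of Theorem \ref{main-thm}]
Let $\mathrm{err}_t=\frac1n\sum_i\E[f(x_{i,t})-f^*]$. Applying \eqref{double} to $f-f^*$ and using \eqref{Psi}, we get $\mathrm{err}_t\le\E\big(2\Phi_t+L\gamma^2\|P_t\|^2+L|\pi x_t|^2\big)$. By \eqref{R1} and \eqref{dx},
\[
\tfrac12e^{\rho t}\mathrm{err}_t\le e^{\rho t}\E\Phi_t+4L\gamma^2[H]+2L\gamma^2\tau|\pi u|_\rho^2 .
\]
We bound $e^{\rho t}\E\Phi_t$ by integrating Lemma \ref{descent}. We use Lemmas \ref{variance} and \ref{query}, the identity $\gamma\|\bar G\|^2=\frac\gamma\Delta(H-Q/n)$, and the two consequences $[\|\bar G\|\|P\|]\le4[H]$ and $[\|P\|^2]\le16\Delta[H]$ of \eqref{R1}. Since $\frac{81\tau}{2\Delta}+2\le8$, the result is
\begin{align}
\tfrac12e^{\rho t}\mathrm{err}_t\le\Phi_0&+\Big(-\frac\gamma\Delta+167L\gamma^2+\frac{\eta^2}\mu(9+32\eta\Delta)\Big)[H]\label{l1}\\
&-\frac{[S]}{64}+\frac\gamma{n\Delta}[Q]+8\Lm\gamma^2\tau|\pi u|_\rho^2.\label{l2}
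\end{align}
By \eqref{facts}, the coefficient of $[H]$ in \eqref{l1} is at most $\frac\gamma\Delta\big(-1+\frac{167}{2048}+\frac{10}{32}\big)<0$.

For \eqref{l2}, put $\kappa_i=L_i/(n\mu)\le\kappa$. By \eqref{T},
\[
\frac\gamma{n\Delta}\cdot\frac{L_i}{r_i\theta_i}=256\eta^2\cdot\frac{\sqrt{\kappa_i}}{r_i}\cdot\sqrt{\kappa_i}\Big(\Delta+\frac1{r_i}\Big)\le256\eta^2T^2=\frac1{256},
\]
so $\frac\gamma{n\Delta}Q\le S/256$. By \eqref{du}, $8\tau\le\Delta$ and $L\gamma\Delta\le2^{-11}$,
\[
8\Lm\gamma^2\tau|\pi u|_\rho^2\le(L\gamma\Delta)^2\Big(\frac{|\pi q_0|^2}{2\Lm}+24[S]\Big)\le\frac{|\pi q_0|^2}{2\Lm}+\frac{[S]}{256}.
\]
The total coefficient of $[S]$ is negative. Therefore $e^{\rho t}\mathrm{err}_t\le2\Phi_0+|\pi q_0|^2/\Lm$, and we conclude with \eqref{Psi} and $\rho=1/(512T)$. The operation counts are the means of the Poisson processes.
\end{proof}

\section{Proof of the lower bounds (Th.~\ref{lower})}\label{appC}
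For $x\in\ell_2$, with the convention $x^{(0)}=1$, let
\[
F(x)=\frac18\sum_{j\ge1}\big(x^{(j-1)}-x^{(j)}\big)^2=F_{\rm odd}(x)+F_{\rm even}(x),
\]
where the terms are split by the parity of $j$. The function $F$ is convex and $1$-smooth, and both parts are convex and $\frac12$-smooth. Let $\mathcal H_J$ be the span of the first $J$ coordinates. Then $\nabla F$ maps $\mathcal H_J$ into $\mathcal H_{J+1}$. Also, $\nabla F_{\rm odd}$ preserves $\mathcal H_J$ for odd $J$, and $\nabla F_{\rm even}$ preserves it for even $J$.

In each instance below, $f=\frac\mu2\|\cdot\|^2+KF$ for some $K>0$. Its minimizer has coordinates $e^{-aj}$, where $\sinh(a/2)=\sqrt{\mu/K}$; in particular $a\le2\sqrt{\mu/K}$. We construct integer processes $J_i$, depending only on the clocks, such that $\mathcal M_i\subseteq\mathcal H_{J_i}$. Every span method then satisfies
\begin{equation}\label{tail}
\|x_{i,t}-x^*\|^2\ge e^{-2aJ_i(t)}\|x^*\|^2 .
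\end{equation}

\begin{lemma}\label{speed}
Suppose that, for some $\beta,\omega>0$, a process $Y\ge\sum_ie^{\beta J_i}$ satisfies $\Dr Y\le\omega Y$. Then $T^\star\ge\frac\beta{4\omega}\sqrt{K/\mu}$.
\end{lemma}
\begin{proof}
We have $\E Y_t\le Y_0e^{\omega t}$, so Jensen's inequality gives $\beta\,\E\bar J(t)\le\log Y_0+\omega t$. By \eqref{tail} and Jensen's inequality again, $\E|x_t-x^*|^2\ge Y_0^{-2a/\beta}e^{-2a\omega t/\beta}\|x^*\|^2$. Thus $T^\star\ge\beta/(2a\omega)$.
\end{proof}

\begin{proof}[Proof of (i)]
Fix $i$. Let $f_i=\frac\mu2\|\cdot\|^2+\frac{L_i}2F$, and let $f_j=\frac\mu2\|\cdot\|^2$ for $j\ne i$. Then $K=L_i/(2n)\le L/2$, and the instance is admissible. We may take $J_j=1+N_i$ for all $j$. By \eqref{tail}, the expected error is at least a constant times $\E e^{-2aN_i(t)}=\exp(-r_it(1-e^{-2a}))$. Hence
\[
r_iT^\star\ge\max\Big(1,\frac1{2a}\Big)\ge\max\Big(1,\sqrt{\frac{L_i}{32n\mu}}\Big).\qedhere
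\]
\end{proof}

Given (i) and Th.~\ref{main-thm}, it remains to show that $T^\star=\Omega(T_{\rm com})$ in cases (ii) and (iii).

\begin{proof}[Proof of (ii)]
If each edge has rate $\lambda$, then $\Lambda=n\lambda\pi$ and $\chi_1=\chi_2=1/(n\lambda)$, so $n\lambda=8/\tau$. We use two instances.

\emph{Identical functions.} Let $f_i=\frac\mu2\|\cdot\|^2+\frac L2F$ for all $i$. Let $J_i$ start at $1$ and increase by $1$ at each tick of $N_i$. At a tick of $M_{ij}$, both $J_i$ and $J_j$ become $\max(J_i,J_j)$. Such a tick increases $Y=\sum_ie^{\beta J_i}$ by at most $e^{\beta J_i}+e^{\beta J_j}$. With $e^\beta=1+1/(r\tau)$,
\[
\Dr Y\le\big(r(e^\beta-1)+n\lambda\big)Y=9Y/\tau .
\]
Lemma \ref{speed} gives $T^\star=\Omega\big(\tau\sqrt\kappa\log(1+\frac1{r\tau})\big)$.

\emph{Split functions.} Take disjoint sets $I_{\rm odd}$ and $I_{\rm even}$ of $n'=\lceil nL/(4\Lm)\rceil\le n/2$ nodes each, and let $I$ be their union. Every node holds $\frac\mu2\|\cdot\|^2$. Nodes of $I_{\rm odd}$ add $\frac{nL}{4n'}F_{\rm odd}$, and nodes of $I_{\rm even}$ add $\frac{nL}{4n'}F_{\rm even}$. Each $f_i$ is $(\mu+\Lm/2)$-smooth and $K=L/4$, so the instance is admissible.

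Call an integer \emph{allowed} at a node of $I_{\rm odd}$ if it is odd, and at a node of $I_{\rm even}$ if it is even. At other nodes, every integer is allowed. Let $J_i$ start at the least allowed positive integer. At a tick of $M_{ij}$, each endpoint takes its least allowed integer that is at least $\max(J_i,J_j)$. Gradient ticks preserve the inclusion $\mathcal M_i\subseteq\mathcal H_{J_i}$ with no change in $J_i$.

A tick of $M_{ij}$ increases $e^{\beta J_j}$ by at most $e^{\beta(J_i+\mathbf 1_{j\in I})}$. Choose $e^\beta=e\Lm/L$. Since $\Lm\le nL$, we have $2n'\le\frac52nL/\Lm$, so $Y=\sum_ie^{\beta J_i}$ satisfies
\[
\Dr Y\le\lambda(n+2n'e^\beta)Y\le8n\lambda Y=64Y/\tau .
\]
Lemma \ref{speed} gives $T^\star=\Omega(\tau\sqrt\kappa\log(e\Lm/L))$. The logarithms from the two instances add up to $\log(e\Gamma)$.
\end{proof}

\begin{proof}[Proof of (iii)]
There are arbitrarily large connected $3$-regular graphs whose least positive Laplacian eigenvalue exceeds a positive absolute constant \cite{hlw}. Take one, call its vertices hubs, and replace each edge by a path of $2\ell$ edges of unit rate.

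\emph{Network parameters.} Each edge has effective resistance at most $1$, so $\chi_2\le\frac12$. Also $n-1=\Tr(\Lambda^+\Lambda)\le\chi_2\Tr\Lambda\le3n\chi_2$, so $\chi_2\asymp1$.

For $b\in\mathbb R^n$, let $b_*$ be the mean of $b$ over the hubs, and let $o(i)$ be a hub closest to $i$. Cauchy--Schwarz along the paths gives $\sum_i(b_i-b_{o(i)})^2=\Oh(\ell^2)\,b^{\mathsf T}\Lambda b$. Combined with the spectral gap of the original graph, it also gives $\sum_{o\text{ hub}}(b_o-b_*)^2=\Oh(\ell)\,b^{\mathsf T}\Lambda b$. Each hub is assigned $\Oh(\ell)$ nodes, so $\sum_i(b_i-b_*)^2=\Oh(\ell^2)\,b^{\mathsf T}\Lambda b$, and $\chi_1=\Oh(\ell^2)$.

Conversely, consider the difference of two tent functions of slope $1$, supported on two distinct paths. It has mean zero, energy $4\ell$ and squared norm $\Omega(\ell^3)$. Hence $\chi_1\asymp\ell^2$ and $\tau\asymp\ell$.

Finally, a ball of radius $2\ell(j+1)$ contains $\Oh(\ell2^j)$ nodes. For an absolute constant $C\ge2$, it follows that
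\[
B:=\max_i\sum_v2^{-\mathrm{dist}(i,v)/\ell}\le\sum_{j\ge0}4^{-j}\,\Oh(\ell2^j)\le C\ell .
\]

\emph{Progress.} Use the identical functions and the processes $J_i$ from the proof of (ii). Set
\[
Y_v=\sum_i2^{-\mathrm{dist}(i,v)}e^{\ell\beta J_i},\qquad Y=\sum_vY_v^{1/\ell}\ge\sum_ve^{\beta J_v}.
\]
Degrees are at most $3$, and the weights of neighbors differ by a factor of at most $2$. Edge ticks therefore contribute at most $6Y_v$ to $\Dr Y_v$. By concavity, they contribute at most $\frac6\ell Y_v^{1/\ell}$ to the drift of $Y_v^{1/\ell}$. By subadditivity of the power $1/\ell$, a tick of $N_i$ increases $Y_v^{1/\ell}$ by at most $2^{-\mathrm{dist}(i,v)/\ell}e^{\beta(J_i+1)}$. Summing over $v$,
\[
\Dr Y\le(6/\ell+re^\beta B)\,Y .
\]
Take $c=C^{-2}$ and $e^\beta=(r\ell)^{-1/2}\ge2$. Then $re^\beta B\le C\sqrt{r\ell}\le1/\ell$. Lemma \ref{speed} gives $T^\star=\Omega(\ell\sqrt\kappa\log\frac1{r\ell})$, which is $\Omega(T_{\rm com})$.
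\end{proof}

\section{Comparison of complexities}\label{appD}
\begin{proof}[Proof of Prop.~\ref{compare}]
By Th.~\ref{main-thm}, precision $\epsilon$ is reached at time $512T\log\frac1\epsilon$. The $n$ initial gradients are absorbed in all the bounds. Note that $\tau\Tr\Lambda=8\mathsf C$, and that $s(1+\sqrt{\kappa/n})\le2\sqrt\kappa$.

\paragraph{Item 1.} Take $1/r=\tau s\log(es)$. Then $\Gamma\le2s^2$, so $\Delta=\Oh(\tau\log(es))$ and $T=\Oh(\tau\sqrt\kappa\log(es))$. Multiplying $T$ by $nr$ and by $\frac12\Tr\Lambda$ gives the two counts.

\paragraph{Item 2.} By Th.~\ref{lower}(ii), $T^\star\ge c'\tau\sqrt\kappa\log\big(e(1+\frac1{r\tau})\big)$ for an absolute constant $c'>0$. The hypothesis then implies $\frac1{r\tau}\ge\frac{sT^\star}{\tau\sqrt\kappa}\ge c's$. Substitute this in the first inequality and use $\Tr\Lambda=8(n-1)/\tau$.

\paragraph{Item 3.} Suppose the network has a rooted spanning tree of depth $\mathsf d$ whose edges have rate at least $\lambda$. In the slotted relay, take
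\[
h=2\tau+\frac4\lambda\big(\mathsf d+\log(32n^4\Gamma^2)\big),\qquad\Delta=5h,
\]
and mix the stack $a$ during a slot as follows. Once a node has heard from all its children, it sends the sum of the $a_i$ over its subtree at the next tick of its parent edge. The root thus learns $\bar a$, which is passed down the tree in the same way. In the exchange in which node $j$ receives $\bar a$, it transfers to its parent the amount $\sum_i(a_i-\bar a)$, where the sum is over its subtree. Let $a'$ be the stack at the end of the slot.

Transfers preserve the average. If all of them take place, then $\pi a'=0$. In any case there are at most $n-1$ transfers, each of norm at most $n|\pi a|$, so $|\pi a'|\le2n^{3/2}|\pi a|$.

The duration of each of the two phases is a maximum, over at most $n$ paths, of a sum of at most $\mathsf d$ waiting times. By the strong Markov property, the waiting times along a path are independent exponential variables of rate at least $\lambda$. By Chernoff's bound, a phase lasts longer than $h/2$ with probability at most $n2^{\mathsf d}e^{-\lambda h/4}$. The procedure therefore fails to finish with probability at most $1/(16n^3\Gamma^2)$, independently of $a$.

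This proves \eqref{mix}. Hence Lemma \ref{relay} and Th.~\ref{main-thm} hold for this relay.

On the line and on grids of fixed dimension, a breadth-first tree has $\log n=\Oh(\mathsf d)$, while $\chi_1\asymp\mathsf d^2/\lambda$ and $\chi_2\asymp1/\lambda$. Thus $\tau\asymp\mathsf d/\lambda$. With $1/r=\tau s$, we get $\Gamma\le1+\sqrt n$, $\Delta=\Oh(\tau)$ and $T=\Oh(\tau\sqrt\kappa)$, which gives the claim.

\paragraph{Item 4.} Let $a_i=1+\sqrt{L_i/(n\mu)}$ and $T_0=\tau\sqrt\kappa\log(en)$, and take $r_i=(a_i+\bar a)/T_0$. Then $T_{\rm grad}\le T_0$. Since $n\bar a\ge\sqrt{\sum_iL_i/(n\mu)}=\sqrt\kappa$, we have $1/(r_{\min}\tau)\le n\log(en)$, and so $\Gamma\le n(1+n\log(en))$. It follows that $T=\Oh(T_0)$. Therefore $T\sum_ir_i=\Oh(\sum_ia_i)$ and $T\,\Tr\Lambda=\Oh(\mathsf C\sqrt\kappa\log(en))$.
\end{proof}

\end{document}
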